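# A Short Proof of the Accurate Estimates of Overtraining Probability for Randomized Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Frei derived the overtraining probability for a bundle of monotonic chains from a general formula that sums over the orbits of a group of symmetries. A shorter proof is given that uses no groups. If the algorithms form a rooted tree, the learning sample cuts some of its edges, and the minimizers of empirical risk form the component of the root. One count then gives the overtraining probability for every such tree, symmetric or not, and Frei's formula is a special case. The orbit formula and the estimates for the Boolean cube and its layer are also proved directly from the definitions.

**Keywords**—statistical learning theory, overtraining probability, empirical risk minimization, randomized learning method, tree of algorithms, cluster, perimeter, bundle of monotonic chains.

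## 1. INTRODUCTION

An algorithm selected for making few errors on a learning sample may make many more on a control sample. This is called *overtraining*, and the selection rule is called *empirical risk minimization* [1]. The rule often produces ties. In the table below, a unity marks an error, the learning sample is $\{x_1,x_2,x_3\}$, and the first four algorithms are tied.

$$
\begin{array}{c|ccccc|}
 & a_0 & a_1 & a_2 & a'_1 & a'_2\\
x_1&1&1&1&1&1\\
x_2&0&0&0&0&1\\
x_3&0&0&0&0&0\\ \hline
x_4&0&1&1&0&0\\
x_5&0&0&1&0&0\\
x_6&0&0&0&1&1
\end{array}
$$

Let us join two algorithms when they differ on one object, and label the edge by that object:

$$
a'_2\overset{x_2}{\longleftarrow}a'_1\overset{x_6}{\longleftarrow}a_0\overset{x_4}{\longrightarrow}a_1\overset{x_5}{\longrightarrow}a_2 .
$$

The only edge in the learning sample is $x_2$. When it is cut, the tied algorithms are exactly those still connected to $a_0$. Our proof rests on this observation.

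Accurate (that is, exact) estimates of the overtraining probability for model sets of algorithms were obtained by Vorontsov [2] and Botov [3]. For ties broken at random, Frei proved a general orbit formula [4, Theorem 4]. He used it to reach the estimate for a bundle of monotonic chains [4, Theorem 8], which contains the monotonic chain, the unimodal chain, and the unit neighborhood. We take the bundle estimate as the main theorem and prove it without the orbit formula (Sections 2.2 and 3.3). We also reprove the orbit formula in full (Section 2.1), although there we only shorten Frei's own argument.

Several ingredients are borrowed. Fixing some objects in each subsample and counting the rest hypergeometrically is Vorontsov's method of generating and destroying sets [2]. Frei adapted that method to randomized learning by summing over the possible sets of minimizers [5]. This is the closest earlier work besides [4], and we describe it from memory. The parameters $t_i$ of Section 3.3 come from [4]. Counting clusters by size and perimeter is standard in percolation theory [6, 7]. What we add is the identification of the minimizers with a cluster, together with the resulting formula for trees. No result of these works is assumed below.

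### 1.1. Definitions

Let $\mathbb X$ be a general sample of $L$ objects. We identify an algorithm with the set $a\subseteq\mathbb X$ of objects on which it errs. Its number of errors on $U\subseteq \mathbb X$ is then $n(a,U)=|a\cap U|$.

Fix $l,k\ge1$ with $l+k=L$. A decomposition of $\mathbb X$ consists of a learning sample $X$ of $l$ objects and the control sample $\bar X=\mathbb X\setminus X$. The symbol $\mathbf E$ denotes the average over all $C_L^l$ decompositions. Square brackets denote the indicator of a condition, and $C_n^j=0$ unless $0\le j\le n$.

Suppose that $m$ of $L'$ objects are marked. The number of ways to choose $l'$ of the $L'$ objects, at most $u$ of them marked, is

$$
C_{L'}^{l'}\,H_{L'}^{l',m}(u)=\sum_{0\le s\le u}C_m^s\,C_{L'-m}^{l'-s}.\tag{1}
$$

This equality defines the hypergeometric distribution function $H$. We put $H=0$ when $C_{L'}^{l'}=0$.

### 1.2. Randomized Learning Method

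For a nonempty set of algorithms $A$, put

$$
A(X)=\operatorname*{Argmin}_{a\in A}n(a,X).
$$

The *randomized method of empirical risk minimization* returns a uniformly chosen element of $A(X)$. All estimates below refer to this method.

### 1.3. Overtraining Probability

Fix $\varepsilon\in(0,1]$. An algorithm $a$ is *overtrained* if its deviation of frequencies

$$
\delta(a,X)=\frac{n(a,\bar X)}{k}-\frac{n(a,X)}{l}
$$

is at least $\varepsilon$. The *overtraining probability* is

$$
Q(\varepsilon,A)=\sum_{a\in A}\mathbf E\,q(a,X),\qquad
q(a,X)=\frac{[a\in A(X)]}{|A(X)|}\,[\delta(a,X)\ge\varepsilon].\tag{2}
$$

## 2. SYMMETRIC SETS AND TREES OF ALGORITHMS

This section gives two independent ways to evaluate (2). Only the second is used later.

### 2.1. Summation over Orbits

A permutation $\pi$ of $\mathbb X$ takes each subset to its image, so it acts on both samples and algorithms. The permutations with $\pi A=A$ form the group $\mathrm{Sym}(A)$. Let $\Omega(A)$ be the set of its orbits on $A$, and choose any $a_\omega$ in each orbit $\omega$.

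**Theorem 1** (Frei [4, Theorem 4]). *For every nonempty set of algorithms $A$,*

$$
Q(\varepsilon,A)=\sum_{\omega\in\Omega(A)}|\omega|\,\mathbf E\,\frac{[a_\omega\in A(X)]}{|A(X)|}\,[\delta(a_\omega,X)\ge\varepsilon].\tag{3}
$$

**Proof.** A permutation $\pi\in\mathrm{Sym}(A)$ preserves $A$ and the sizes of intersections. Hence $A(\pi X)=\pi A(X)$ and $q(\pi a,\pi X)=q(a,X)$. Since $\pi X$ runs over all learning samples as $X$ does, $\mathbf E\,q(\pi a,X)=\mathbf E\,q(a,X)$. Thus each orbit $\omega$ supplies $|\omega|$ equal terms of (2). ∎

### 2.2. Summation over Clusters

**Definition 1.** A set $A$ is a *tree of algorithms* with root $a_0$ if it is the vertex set of a tree satisfying two conditions:

(1) the edges are labeled by pairwise distinct objects of $\mathbb X\setminus a_0$;

(2) each $a\in A$ consists of the objects of $a_0$ and the labels on the path from $a_0$ to $a$.

We identify edges with their labels and put $m=|a_0|$. The *depth* $h(a)$ is the length of the path from $a_0$ to $a$, so $|a|=m+h(a)$.

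**Definition 2.** A *cluster* is a connected set of vertices containing the root. Its *size* $S$ is the number of edges with both ends in it. Its *perimeter* $F$ is the number of edges with exactly one end in it. We write $N_a(S,F)$ for the number of clusters of size $S$ and perimeter $F$ that contain $a$.

A cluster of size $S$ has $1+S$ vertices. For example, the four tied algorithms of the Introduction form a cluster with $S=3$ and $F=1$. From now on,

$$
L'=L-S-F,\qquad l'=l-F,\qquad s_h(\varepsilon)=\Bigl\lfloor\frac lL\,(m+h-\varepsilon k)\Bigr\rfloor .\tag{4}
$$

**Theorem 2.** *For every tree of algorithms $A$,*

$$
Q(\varepsilon,A)=\sum_{a\in A}\ \sum_{S,F\ge0}\frac{N_a(S,F)}{1+S}\,\frac{C_{L'}^{l'}}{C_L^l}\,H_{L'}^{l',m}\bigl(s_{h(a)}(\varepsilon)\bigr).\tag{5}
$$

**Proof.** Cut the edges that lie in $X$, and put $s=n(a_0,X)$. Then $n(a,X)$ equals $s$ plus the number of cut edges between $a_0$ and $a$. Hence $A(X)$ is the component of the root. An algorithm of depth $h$ in this component has deviation $(m+h-s)/k-s/l$, so it is overtrained exactly when $s\le s_h(\varepsilon)$.

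Fix an algorithm $a$ and a cluster $T\ni a$ of size $S$ and perimeter $F$. We have $A(X)=T$ exactly when the $S$ edges inside $T$ lie in $\bar X$ and the $F$ edges leaving $T$ lie in $X$. The other $l'$ learning objects are then chosen freely from the remaining $L'$ objects, which include all $m$ errors of $a_0$. Thus (1), with $u=s_{h(a)}(\varepsilon)$, counts the decompositions for which $A(X)=T$ and $a$ is overtrained. Each has $q(a,X)=1/(1+S)$. Summing over $T$ and $a$ and dividing by $C_L^l$ gives (5). ∎

## 3. ACCURATE ESTIMATES FOR MODEL SETS OF ALGORITHMS

We now recover all the model estimates of [4]. For the layer and the cube, a single decomposition suffices, because the fraction of overtrained algorithms in $A(X)$ does not depend on $X$.

### 3.1. Layer of the Boolean Cube

**Theorem 3** (Frei [4, Theorem 5]). *If $A$ consists of all algorithms with exactly $m$ errors, $0\le m\le L$, then*

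$$
Q(\varepsilon,A)=[\varepsilon k\le m\le L-\varepsilon l].
$$

**Proof.** Every minimizer has $\min(m,k)$ errors in $\bar X$. Its deviation is $m/k$ if $m\le k$, and $1-(m-k)/l=(L-m)/l$ if $m>k$. In both cases it equals $\min\{m/k,\,(L-m)/l\}$. ∎

### 3.2. The Boolean Cube

**Theorem 4** (Frei [4, Theorem 6]). *If $A$ consists of all $2^L$ algorithms, then*

$$
Q(\varepsilon,A)=\frac1{2^k}\sum_{j=\lceil\varepsilon k\rceil}^{k}C_k^j .
$$

**Proof.** The minimizers are the $2^k$ subsets of $\bar X$, and $C_k^j$ of them have deviation $j/k$. ∎

### 3.3. Bundle of Monotonic Chains

A *monotonic chain* with $D$ steps is a sequence $a_0\subset a_1\subset\dots\subset a_D$ in which each step adds one error. A *bundle* is a union of $p$ such chains, called branches, that share $a_0$ and add pairwise disjoint sets of errors. It is therefore a tree of algorithms made of $p$ paths of length $D$ starting at the root.

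As in [4], let $R^h_{D,p}(S,F)$ be the number of vectors $(t_1,\dots,t_p)\in\{0,\dots,D\}^p$ such that

$$
\sum_{i=1}^p t_i=S,\qquad \sum_{i=1}^p[t_i\ne D]=F,\qquad t_1\ge h.
$$

**Theorem 5** (Frei [4, Theorem 8]). *Let $A$ be a bundle of $p$ branches of length $D$ whose root makes $m$ errors. Put $p_0=1$ and $p_h=p$ for $h\ge1$. Then, in notation (4),*

$$
Q(\varepsilon,A)=\sum_{h=0}^{D}\sum_{S=h}^{pD}\sum_{F=0}^{p}\frac{p_h\,R^h_{D,p}(S,F)}{1+S}\,\frac{C_{L'}^{l'}}{C_L^l}\,H_{L'}^{l',m}\bigl(s_h(\varepsilon)\bigr).\tag{6}
$$

**Proof.** Let $a$ be one of the $p_h$ algorithms of depth $h$, and number the branches so that $a$ lies on the first. A cluster is specified by the number $t_i\in\{0,\dots,D\}$ of edges it takes from each branch. Its size is $\sum t_i$, its perimeter is $\sum[t_i\ne D]$, and it contains $a$ exactly when $t_1\ge h$. Hence $N_a(S,F)=R^h_{D,p}(S,F)$, and (5) is (6). ∎

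This is formula (20) of [4], where $p_h$ is written $|\omega_h|$. The derivation there has four stages:

1. The orbit formula is established through Lemma 1.1, Theorem 1, Lemma 2, and Theorems 3 and 4.
2. The orbits of the family are identified.
3. The decompositions are counted for two branches (Theorem 7).
4. The count is extended by analogy to a $p$-fold sum, which is then regrouped.

The first two stages are absent here. The count is made once, without reference to branches, so no extension is needed. All that remains of symmetry is the freedom to call any branch the first.

**Corollary 1** (unimodal chain, [4, Theorem 7]). *For $p=2$, with $S=t_1+t_2$ and $F=[t_1\ne D]+[t_2\ne D]$ in (4),*

$$
Q(\varepsilon,A)=\sum_{h=0}^{D}\sum_{t_1=h}^{D}\sum_{t_2=0}^{D}\frac{p_h}{1+t_1+t_2}\,\frac{C_{L'}^{l'}}{C_L^l}\,H_{L'}^{l',m}\bigl(s_h(\varepsilon)\bigr).
$$

**Corollary 2** (monotonic chain). *For $p=1$, with $F=[S\ne D]$ in (4),*

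$$
Q(\varepsilon,A)=\sum_{h=0}^{D}\sum_{S=h}^{D}\frac{1}{1+S}\,\frac{C_{L'}^{l'}}{C_L^l}\,H_{L'}^{l',m}\bigl(s_h(\varepsilon)\bigr).
$$

**Corollary 3** (unit neighborhood). *For $D=1$, with $L'=L-p$ and $l'=l-p+S$,*

$$
Q(\varepsilon,A)=\sum_{h=0}^{1}\sum_{S=h}^{p}\frac{p_h\,C_{p-h}^{S-h}}{1+S}\,\frac{C_{L'}^{l'}}{C_L^l}\,H_{L'}^{l',m}\bigl(s_h(\varepsilon)\bigr).
$$

**Proof.** For $p=1,2$, list the vectors counted by $R$ in (6). For $D=1$, these vectors are binary with $S$ unities, so $F=p-S$, and $C_{p-h}^{S-h}$ of them satisfy $t_1\ge h$. ∎

Corollaries 2 and 3 correct misprints in formulas (21) and (22) of [4]. Both formulas omit the factor $C_{L'}^{l'}$, and the second also misstates $L'$ and the upper limit for $S$.

### 3.4. Calculation of the Coefficients

A tree can have exponentially many clusters, but they need not be listed. Fix $a\in A$, and let $P$ be the set of vertices on the path from $a_0$ to $a$, including its ends. Starting from the leaves, define

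$$
G_v(y,z)=\prod_{c\text{ a child of }v}\bigl(y\,G_c(y,z)+z\,[c\notin P]\bigr),\tag{7}
$$

where an empty product equals 1.

**Theorem 6.** *The coefficient of $y^Sz^F$ in $G_{a_0}$ is $N_a(S,F)$. Consequently, (5) can be evaluated for any tree of algorithms in a number of operations polynomial in $L$.*

**Proof.** Build a cluster outward from the root. At a vertex $v$ already included, the edge to each child $c$ either enters the cluster or becomes a perimeter edge. The first choice contributes $y$, and the construction continues from $c$. The second contributes $z$. The cluster contains $a$ exactly when the second choice is never made for $c\in P$. This gives (7).

The tree has at most $L$ edges. For each of its at most $L+1$ vertices $a$, the recursion therefore takes at most $L$ multiplications of polynomials in two variables of degree at most $L$. ∎

For a bundle, (7) gives

$$
\sum_{S,F}R^h_{D,p}(S,F)\,y^Sz^F=g_h\,g_0^{\,p-1},\qquad g_h=y^D+z\sum_{t=h}^{D-1}y^t .
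$$

If the branches have different lengths, each factor is taken with its own $D$. When all the lengths differ, every orbit is a single algorithm. Formula (3) then saves nothing, whereas Theorems 2 and 6 still apply.

### 3.5. Numerical Example

Take the set from the Introduction, where $L=6$, $l=k=3$, $m=1$, and $p=D=2$. For $\varepsilon=1/3$ we have $s_0=s_1=0$ and $s_2=1$. The table collects the terms of (5) by clusters.

| $(t_1,t_2)$ | $S$ | $F$ | Decompositions | Contribution to $20\,Q$ |
|---|---|---|---|---|
| $(0,0)$ | 0 | 2 | 4 | $3$ |
| $(1,0),(0,1)$ | 1 | 2 | 6 | $4$ |
| $(1,1)$ | 2 | 2 | 2 | $1$ |
| $(2,0),(0,2)$ | 2 | 1 | 6 | $10/3$ |
| $(2,1),(1,2)$ | 3 | 1 | 2 | $1/2$ |
| $(2,2)$ | 4 | 0 | 0 | $0$ |

Thus $Q=71/120$, which can be checked against the definition. In the ten decompositions with $x_1\in\bar X$, every minimizer is overtrained. If $x_1\in X$, a minimizer is overtrained exactly when its depth is 2. Then $\bar X$ consists of a whole branch and one of three other objects, and the overtrained fractions of $A(X)$ are $1/3$, $1/3$, and $1/4$. The total is $10+2\cdot\frac{11}{12}=\frac{71}{6}=20\,Q$.

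## 4. CONCLUSIONS

The estimate for a bundle of monotonic chains follows from one fact: the minimizers of empirical risk form the component of the root in a tree cut by the learning sample. The parameters $S$ and $F$ of Frei's formula are the size and perimeter of that component. None of the four model estimates of [4] requires the orbit formula. The same count applies to every tree of algorithms and gives a computationally efficient formula even when no two algorithms are related by a symmetry.
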